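# The cost of hyper-parameter selection when the oracle is trained on all of the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oracle inequalities for validation compare the tuned model with the best candidate trained on part of the sample. We compare it with the best candidate trained on all $n$ observations, with no assumption on how the candidates depend on the data. The setting is random-design regression with a bounded regression function and sub-Gaussian noise from a known regular family, such as the Gaussian. Over every convex class with minimax risk $r_n$, the optimal excess risk for the worst family of $M$ candidates has order
$$\min\{r_n,\ \log M\,\sqrt{r_n/n}\}.$$
For the class of all bounded functions and non-atomic covariates this is $\min\{1,\log M/\sqrt n\}$, in place of the classical aggregation rate $\log M/n$. For candidates that are Lipschitz in $J$ hyper-parameters, with a Lipschitz constant polynomial in $n$, the term $\log M$ becomes $J\log n$. Up to a logarithm, the number of hyper-parameters that can always be tuned at negligible cost is therefore $\sqrt{nr_n}$, the square root of what split-sample theory suggests. An explicit procedure, which refits the candidates on samples containing synthetic responses, attains the rate with $\log(Mn)$ in place of $\log M$.

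## 1. Introduction

Suppose we observe a sample $D$ of $n$ independent pairs from the model $y=g^*(x)+\epsilon$. For each value of a hyper-parameter $\lambda\in\Lambda\subset\mathbb R^J$, a fitting procedure turns $D$ into a model $\hat g_\lambda(\cdot|D)$. Its risk is
$$R(\hat g_\lambda)=\mathbb E\,\big(\hat g_\lambda(x|D)-g^*(x)\big)^2,$$
where $x$ is a new covariate. We would like to build, from the same $n$ observations, a model $\hat g$ with
$$R(\hat g)\le A\underbrace{\inf_{\lambda\in\Lambda}R(\hat g_\lambda)}_{\text{full-data oracle risk}}+\ \text{remainder},\tag{1.1}$$
preferably with $A=1$. The smallest possible remainder is the cost of not knowing $\lambda$.

Bengio (2000) asked how many hyper-parameters can be tuned before this cost matters. Feng and Simon (2020) answered the question for an oracle that sees only the training part of a split sample. If the fitted models are Lipschitz in $\lambda$, their remainder is governed by $J\log n/n_V$, where $n_V$ is the size of the validation set. An oracle with risk $r_n$ then tolerates about $nr_n$ hyper-parameters, up to logarithms. The working note that prompted the present paper [Note] studies this Lipschitz property for penalized regression.

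Someone who knew $\lambda$, however, would hold out no data. We show that this changes the answer. Under the noise conditions of Section 2, over any bounded convex class with minimax risk $r_n$, the worst-case cost for Lipschitz families has order
$$\min\Big\{r_n,\ J\log n\,\sqrt{r_n/n}\Big\}.$$
It is negligible compared with $r_n$ exactly when $J\log n=o(\sqrt{nr_n})$. The lower bound applies to every method. A leading constant $A>1$ does not restore the classical rate, since the remainder must still be at least of order $\min\{r_n,(J\log n)^2/(An)\}$. The upper bound needs no stability, convexity or continuity of the candidates in the data.

Earlier results either change the benchmark or restrict the candidates. For $M$ fixed functions the optimal remainder is $\log M/n$ (Tsybakov, 2003). Splitting gives bounds of this kind for candidates trained on a subsample (van der Vaart, Dudoit and van der Laan, 2006). Lecué and Mitchell (2012) treat retraining under a stability assumption, and Chetverikov, Liao and Chernozhukov (2021) treat the lasso. In fixed design, the remainder $\log M/n$ is attainable without splitting for projections and other affine estimators (Leung and Barron, 2006; Bellec, 2018). Bellec and Zhang (2021) give oracle inequalities for estimators that are Lipschitz in the response. Baraud, Giraud and Huet (2014) allow arbitrary estimators, but charge each for the dimension of a linear space that approximates it. Recent bounds for many hyper-parameters (Le, Nguyen and Nguyen, 2026) concern tuning across independent tasks. We know of no earlier determination of the optimal remainder in (1.1) for arbitrary candidates.

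Our proofs borrow several ideas. Hiding synthetic observations among real ones, at a price measured by a $\chi^2$ divergence, is the *sample amplification* of Axelrod et al. (2020, 2024). The weight update combines fixed share (Herbster and Warmuth, 1998) with the analysis of Juditsky, Rigollet and Tsybakov (2008). The lower bound uses random coding, channel resolvability (Han and Verdú, 1993), and the square-root width of the decoding threshold (Polyanskiy, Poor and Verdú, 2010).

Section 2 gives the procedure and the optimal remainder for finitely many candidates. Section 3 turns to continuous hyper-parameters and penalized regression. Section 4 discusses the limits of the results. Proofs are in the Appendix.

## 2. Oracle Inequalities

The covariate has law $\mu$ on a standard Borel space, and $\|\cdot\|$ is the norm of $L_2(\mu)$.

**Assumption 1.** For known $B,\sigma>0$, we have $|g^*|\le B$ and $\mathbb E[e^{s\epsilon}\mid x]\le e^{s^2\sigma^2/2}$ for all $s\in\mathbb R$.

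A *procedure* is any measurable map $(D,x)\mapsto\hat g(x|D)\in[-B,B]$. The range is no restriction, since clipping cannot increase the risk. If a procedure is randomized, its risk includes the expectation over the randomization. Averaging the randomization out cannot increase the risk either.

Write $\chi^2(Q\|P)=\int(dQ/dP-1)^2dP$, with the value $\infty$ if $Q\not\ll P$. Our sharp results use a second assumption.

**Assumption 2.** Given $x$, the response has density $p_{g^*(x)}$, where $\{p_a:|a|\le B\}$ is a known, jointly measurable family. Each $p_a$ has mean $a$ and is sub-Gaussian about $a$ with parameter $\sigma$. For some $\kappa$ and all $a,b\in[-B,B]$,
$$\chi^2(p_b\|p_a)\le\kappa(a-b)^2 .$$

Gaussian noise satisfies this with $\kappa=(e^{4B^2/\sigma^2}-1)/(4B^2)$. Responses in $\{-1,1\}$ with $B<1$ satisfy it with $\sigma=1$ and $\kappa=1/(1-B^2)$.

### 2.1 Validation with Synthetic Responses

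Let $\hat g_1,\dots,\hat g_M$ be arbitrary procedures for samples of size $n$. Put
$$\eta=(16B^2+2\sigma^2)^{-1},\qquad h=1+\log\big((n+1)M\big).$$
For a probability vector $w$, predictions $a\in[-B,B]^M$ and a response $y$, define
$$U(w,a,y)_m=\frac{n}{n+1}\,\frac{w_me^{-\eta(y-a_m)^2}}{\sum_lw_le^{-\eta(y-a_l)^2}}+\frac1{(n+1)M}.\tag{2.1}$$

Fix $0\le k<n$. Let $q(\cdot|x)$ be any guess at the conditional law $P(\cdot|x)$ of the response, computed from the first $k$ observations. To predict at $x$, proceed as follows.

1. Draw $T$ uniformly from $\{0,\dots,n-1\}$, and set $(D_0,u_0)=(D,x)$.
2. For $t=1,\dots,T$, choose a position uniformly from $\{k+1,\dots,n\}$. Let $(u_t,v_t)$ be the entry of $D_{t-1}$ in that position. Form $D_t$ by overwriting it with $(u_{t-1},\tilde y)$, where $\tilde y\sim q(\cdot|u_{t-1})$.
3. Start from uniform weights $w$. For $t=T,T-1,\dots,1$, replace $w$ by $U\big(w,(\hat g_m(u_t|D_t))_m,v_t\big)$.
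4. Return $\bar g(x|D)=\sum_mw_m\,\hat g_m(x|D)$.

Every fit uses a sample of size $n$, and the output combines the fits to the original data. Some validation responses $v_t$ may themselves be synthetic. The procedure deliberately ignores this, so that every step follows the same rule.

**Theorem 1.** *Suppose Assumption 1 holds. Let $\chi_q^2=\mathbb E\,\chi^2\big(q(\cdot|x)\,\|\,P(\cdot|x)\big)$, where the expectation is over the first $k$ observations and an independent $x$. Then, for every covariate law and all candidates,*
$$R(\bar g)\le\min_mR(\hat g_m)+\frac h\eta\left(\frac1n+\frac12\sqrt{\frac{\chi_q^2}{n-k}}\right).$$

The quantity $\tau=\frac12\sqrt{\chi_q^2/(n-k)}$ bounds the total variation cost of hiding one synthetic response. A direct use of sample amplification would hide $n_V$ of them and validate on the real observations that they displace. The resulting bound has order $n_V\tau+\log M/n_V$, which is at best $\sqrt{\tau\log M}$. Theorem 1 gives roughly the square of this, because its proof pays for only one replacement.

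**Corollary 1.** *Suppose Assumption 1 holds, and write $R_n^*=\min_mR(\hat g_m)$.*

*(a) Suppose $P(\cdot|x)\ge\beta\,q(\cdot|x)$ as measures for all $x$, for a known $q$ and some $\beta>0$. The noise law may otherwise be unknown and depend on $x$. With $k=0$,*
$$R(\bar g)\le R_n^*+\frac{2h}{\eta\sqrt{\beta n}}.$$

*(b) Suppose Assumption 2 holds and $n\ge4$. Suppose the candidates are also defined for samples of size $j=\lfloor n/4\rfloor$, where their smallest risk is $R_j^*$. With $q$ obtained by split-sample aggregation,*
$$R(\bar g)\le R_n^*+C\left(h\sqrt{R_j^*/n}+h^{3/2}/n\right),$$
*where $C$ depends only on $B,\sigma,\kappa$.*

In part (b) the subsample risk appears only in the remainder. If $R_j^*=O(R_n^*)$ and $h=o(\sqrt{nR_n^*})$, then $R(\bar g)\le(1+o(1))R_n^*$.

### 2.2 The Optimal Remainder

Fix $\mu$, a family satisfying Assumption 2, and a class $\mathcal G$ of measurable functions bounded by $B$. Write $R(\hat g,g)$ for the risk when $g^*=g$. Define
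$$r_n=\inf_{\hat g}\sup_{g\in\mathcal G}R(\hat g,g),\qquad
\mathcal E_n(M,A)=\sup_{\hat g_1,\dots,\hat g_M}\ \inf_{\hat g}\ \sup_{g\in\mathcal G}\Big\{R(\hat g,g)-A\min_mR(\hat g_m,g)\Big\}.$$
All procedures here use the same $n$ observations. The procedure $\hat g$ may depend on $\mathcal G$, on $\mu$ and on the candidates in any way.

**Theorem 2.** *Suppose Assumption 2 holds and $\mathcal G$ is nonempty and convex. There are $c,C>0$, depending only on $B,\sigma,\kappa$, such that for all $n,M\ge2$,*
$$c\min\Big\{r_n,\ \log M\sqrt{\frac{r_n}n}\Big\}\le\mathcal E_n(M,1)\le C\min\Big\{r_n,\ \log M\sqrt{\frac{r_n}n}\Big\}.\tag{2.2}$$
*Moreover, for every $A\ge1$,*
$$\mathcal E_n(M,A)\ge c\min\Big\{r_n,\ \frac{(\log M)^2}{An}\Big\}.\tag{2.3}$$

The two bounds identify a threshold. If $\log M=o(\sqrt{nr_n})$, tuning costs $o(r_n)$. If $\log M/\sqrt{nr_n}\to\infty$, take $A=(\log M)^2/(nr_n)$ in (2.3). For some candidates, every method then has, at some $g^*$, a risk that is at least of order $r_n$ and exceeds the oracle risk by a diverging factor.

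The square root has a simple explanation. A sample can distinguish about $e^d$ nearby regression functions, where $d\asymp nr_n$. The change from success to failure occurs while the logarithm of their number moves by only $O(\sqrt d)$. Knowing the right candidate divides that number by $M$, and so crosses a fraction $\log M/\sqrt d$ of this window. The candidates in our proof are posterior means under finitely supported priors.

**Example 1 (No structure).** Let $\mu$ be non-atomic and let $\mathcal G$ contain all functions bounded by $B$. Independent signs on $2n$ cells of equal mass show that $B^2/2\le r_n\le B^2$. Hence
$$\mathcal E_n(M,1)\asymp\min\{1,\log M/\sqrt n\}.$$
Even two candidates cost order $n^{-1/2}$, and the cost vanishes exactly when $\log M=o(\sqrt n)$.

**Example 2 (No noise).** Some condition beyond Assumption 1 is needed. Let $N$ be prime and let $x$ be uniform on $\mathbb F_N=\{0,\dots,N-1\}$. Let $y=f(x)/N$, where $f$ is a polynomial over $\mathbb F_N$ of degree at most $n$ whose coefficient of $x^n$ is $m\in\{0,1\}$. The candidate that knows $m$ recovers $f$ whenever the $x_i$ are distinct, so the oracle risk tends to zero as $N\to\infty$.

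Under the uniform prior, distinct covariates leave two equally likely interpolants. They differ by $\prod_i(x-x_i)$, which is uniform on the nonzero elements when it is nonzero. Its distance from $0$ modulo $N$, divided by $N$, has mean square tending to $1/12$. The Bayes risk is therefore at least $1/48-o(1)$, for every fixed $n$.

## 3. Penalized regression models

We now let the hyper-parameter range over a cube, rescaled to $\Lambda=[0,1]^J$. We take $n\ge2$ and $1\le J\le n$, and fix $\gamma>0$.

**Assumption 3.** There is $C_\Lambda(D)$ with $\mathbb E\,C_\Lambda(D)\le n^\gamma$ such that, for all $\lambda,\lambda'\in\Lambda$,
$$\|\hat g_\lambda(\cdot|D)-\hat g_{\lambda'}(\cdot|D)\|_\infty\le C_\Lambda(D)\,\|\lambda-\lambda'\|_2 .$$

Define $\mathcal E_n^{\rm Lip}(J,A)$ like $\mathcal E_n(M,A)$, with $\inf_\lambda$ in place of $\min_m$. The outer supremum is now over families that satisfy Assumption 3 for every $g^*\in\mathcal G$.

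**Theorem 3.** *(a) Under Assumptions 1 and 3, the procedure of Section 2.1 applied to a grid in $\Lambda$ satisfies*
$$R(\bar g)\le\inf_{\lambda\in\Lambda}R(\hat g_\lambda)+CJ\log n\left(\frac1n+\sqrt{\frac{\chi_q^2}{n-k}}\right),$$
*where $C$ depends only on $B,\sigma,\gamma$.*

*(b) In the setting of Theorem 2, suppose $n^{\gamma/2}\ge2B$. Then, for every $A\ge1$,*
$$\mathcal E_n^{\rm Lip}(J,1)\asymp\min\Big\{r_n,\ J\log n\sqrt{\frac{r_n}n}\Big\},\qquad
\mathcal E_n^{\rm Lip}(J,A)\gtrsim\min\Big\{r_n,\ \frac{(J\log n)^2}{An}\Big\},$$
*with constants depending only on $B,\sigma,\kappa,\gamma$. When $J\log n\le\sqrt{nr_n}$, the procedure in (a) attains the upper bound, with $q$ built from a near-minimax estimator on half of the sample.*

**Example 3 (Convex penalties with a ridge term).** Consider the criterion of [Note] for a linear model with $\|x\|_2\le L$:
$$\hat\theta_\lambda=\arg\min_\theta\ \frac12\|y-\theta^\top x\|_D^2+\sum_{j=1}^J\lambda_j\Big(P_j(\theta)+\frac{w_0}2\|\theta\|_2^2\Big),\qquad\lambda\in[\lambda_{\min},\lambda_{\max}]^J .$$
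Here $\|\cdot\|_D$ is the empirical norm. Let each $P_j$ be convex, nonnegative and $K$-Lipschitz, with $P_j(0)=0$. This covers the lasso, generalized lasso and group lasso.

The criterion is strongly convex with modulus $\alpha=w_0J\lambda_{\min}$. Comparison with $\theta=0$ gives $\|\hat\theta_\lambda\|_2\le\|y\|_D/\sqrt\alpha$. Adding the strong convexity inequalities at $\lambda$ and $\lambda'$ gives
$$\alpha\|\hat\theta_\lambda-\hat\theta_{\lambda'}\|_2^2\le\sqrt J\,\|\lambda-\lambda'\|_2\,\big(K+w_0\|y\|_D/\sqrt\alpha\big)\,\|\hat\theta_\lambda-\hat\theta_{\lambda'}\|_2 .$$
So the clipped fits satisfy Assumption 3 whenever $K,L,w_0,1/w_0,\lambda_{\max}$ and $1/\lambda_{\min}$ are polynomially bounded in $n$. Theorem 3(a) then compares $\bar g$ with the best full-data fit, with leading constant one and no eigenvalue condition on the design.

**Example 4 (Smooth regression functions).** Let $\mathcal G$ be a ball of twice differentiable functions on $[0,1]$, with uniform covariates and Gaussian noise. Then $r_n\asymp n^{-4/5}$ (Stone, 1982). Against a half-sample oracle, $o(n^{1/5}/\log n)$ hyper-parameters have negligible cost. Against the full-data oracle, the worst-case cost has order $\min\{n^{-4/5},\,Jn^{-9/10}\log n\}$. It is negligible only for $J=o(n^{1/10}/\log n)$.

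## 4. Discussion

Comparing (2.2) with the hold-out remainder $\log M/n_V$, a noisy sample behaves as though it came with a free validation set of size $\sqrt{n/r_n}$. Theorem 2 shows that no method does better for all candidates.

The results have the following limits.

- The lower bounds are worst-case over candidates. They are not claimed for the convex estimators of Example 3, and special families can be cheaper to tune.
- For $A>1$ we have not found the exact remainder. Below the threshold, it lies between orders $(\log M)^2/(An)$ and $\log M\sqrt{r_n/n}$.
- The explicit procedure has $\log(Mn)$ in place of $\log M$. The upper bound in (2.2) for small $M$ comes from a minimax theorem and is not constructive.
- The procedure uses up to $nM$ fits per prediction. If additional unlabeled covariates are available, a fresh one can replace $u_{t-1}$ in step 2. The proof is unchanged, and the weights are then computed once for all $x$.
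- All bounds are in expectation. For Gaussian noise, our constants grow exponentially in $B^2/\sigma^2$.

## Appendix: Proofs

Constants $c,C,c_i,C_i$ are positive and depend only on $B,\sigma,\kappa$, and in A.7 also on $\gamma$.

### A.1 Lemma: one weight update

**Lemma 1.** *Let $y=g+\epsilon$, where $|g|\le B$ and $\epsilon$ is as in Assumption 1. Fix positive weights $w$ and $a\in[-B,B]^M$, and put $\bar a=\sum_lw_la_l$. For each $m$,*
$$\mathbb E\big[-\log U(w,a,y)_m\big]\le-\log w_m-\eta\big\{(\bar a-g)^2-(a_m-g)^2\big\}+\frac1n .$$

**Proof.** Dropping the last term of (2.1) gives
$$-\log U_m\le\frac1n-\log w_m+\eta\{(y-a_m)^2-(y-\bar a)^2\}+\log Z,$$
where $Z=\sum_lw_l\exp[-\eta\{(y-a_l)^2-(y-\bar a)^2\}]$. Put $e_l=a_l-\bar a$ and $s_l=2\eta e_l(g-\bar a)$. The $l$th exponent equals $s_l-\eta e_l^2+2\eta e_l\epsilon$. Hence
$$\mathbb EZ\le\sum_lw_l\exp\big(s_l-16\eta^2B^2e_l^2\big)\le\sum_lw_le^{s_l-s_l^2}\le\sum_lw_l(1+s_l)=1 .$$
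We used $\eta-2\eta^2\sigma^2=16\eta^2B^2$ and $|s_l|\le8\eta B^2\le1/2$. By Jensen's inequality, $\mathbb E\log Z\le0$. Taking expectations in the first display proves the lemma. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

Assume $\chi_q^2<\infty$, and fix $m$. Call $S_t=(D_t,u_t)$ the state. The first $k$ observations never change, so $q$ is a function of the state and $(S_t)$ is a time-homogeneous Markov chain.

For a state $S=(D,x)$, let $a(S)=(\hat g_l(x|D))_l$. Let $W_t(S)$ be the random weights produced by steps 2 and 3, started from $S$ with $T=t$. Then
$$W_{t+1}(S_0)=U\big(W_t(S_1),a(S_1),v_1\big),\tag{A.1}$$
where $W_t(S_1)$ uses only $S_1$ and the later random choices. With expectations over those choices only, define
$$\Phi_t(S)=\mathbb E[-\log W_t(S)_m],\qquad
\rho_t(S)=\mathbb E\big(W_t(S)^\top a(S)-g^*(x)\big)^2-\big(a_m(S)-g^*(x)\big)^2 .$$
All weights are at least $1/((n+1)M)$, so $0\le\Phi_t\le h-1$. Also $|\eta\rho_t|\le1/4$. Thus $\Phi_t-\eta\rho_t$ takes values in an interval of length at most $h$.

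Now let $S_0$ consist of a real sample and an independent covariate. The first removed response $v_1$ is real and is not part of $S_1$. Given $S_1$ and $W_t(S_1)$, it has law $P(\cdot|u_1)$. Lemma 1 and (A.1) give
$$\mathbb E\,\Phi_{t+1}(S_0)\le\mathbb E\,(\Phi_t-\eta\rho_t)(S_1)+1/n .\tag{A.2}$$

Next we compare the laws of $S_1$ and $S_0$. Suppose position $i$ is chosen. Exchanging $x_i$ and $x$ preserves the law of the covariates, so the only change is that the $i$th response is drawn from $q$. The law of $S_1$ therefore has density
$$\bar L=\frac1{n-k}\sum_{i>k}L_i,\qquad L_i=\frac{dq(\cdot|x_i)}{dP(\cdot|x_i)}(y_i),$$
with respect to the law of $S_0$. Given the first $k$ observations, the $L_i$ are independent with mean one. So $\mathbb E(\bar L-1)^2=\chi_q^2/(n-k)$, and the total variation distance $\frac12\mathbb E|\bar L-1|$ is at most $\tau$. Hence (A.2) implies
$$\eta\,\mathbb E\rho_t(S_0)\le\mathbb E\Phi_t(S_0)-\mathbb E\Phi_{t+1}(S_0)+h\tau+1/n .$$
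Average over $t=0,\dots,n-1$. Since $\Phi_0=\log M$ and $\Phi_n\ge0$,
$$\eta\{R(\bar g)-R(\hat g_m)\}\le\frac{\log M+1}n+h\tau\le h\Big(\frac1n+\tau\Big).$$
This proves Theorem 1.

For Corollary 1(a), we have $\beta\le1$ and $dq/dP\le1/\beta$, so $\chi_q^2\le1/\beta$.

For (b), fit the candidates to the first $j$ observations. Starting from uniform weights, apply (2.1) to the next $j$ observations in turn. Let $\tilde g$ be the average of the $j$ mixtures held just before these updates. Summing Lemma 1 gives
$$R(\tilde g)\le R_j^*+\eta^{-1}\Big(\frac{\log M}j+\frac1n\Big)\le R_j^*+\frac{8h}{\eta n}.$$
Apply Theorem 1 with $k=2j\le n/2$ and $q(\cdot|x)=p_{\tilde g(x)}$, for which $\chi_q^2\le\kappa R(\tilde g)$. ∎

### A.3 Lemma: the upper bound without $\log n$

From now on $k=\lceil n/2\rceil$. Note that $r_k\ge r_n$.

**Lemma 2.** *Under Assumption 2,*
$$\mathcal E_n(M,1)\le2(B^2+\sigma^2)\,(\log M+\sqrt2)\,\sqrt{2\kappa r_k/n}.$$

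**Proof.** *Reduction to a prior.* All laws of $(D,x)$ in the model are mutually absolutely continuous. In $L_2$ of any one of them, the procedures form a convex, weakly compact set. On this set each $R(\cdot,g)$ is convex and, by bounded convergence, norm-continuous. It is therefore weakly lower semicontinuous.

The minimax theorem of Fan (1953) exchanges minimum and supremum for a payoff that is convex and lower semicontinuous in a variable from a compact convex set, and concave in the other variable. So it suffices to bound the Bayes excess risk under an arbitrary finitely supported prior on pairs $(g,m)$.

Draw $(g,m)$ from this prior, and then $n+1$ observations $Z=(D,(x,y))$ from $g$. Conditional expectations minimize squared error, so the Bayes excess risk is at most
$$\Delta=\mathbb E\big(\mathbb E[y\mid D,x,m]-\mathbb E[y\mid D,x]\big)^2 .$$

*From risk to information.* Given $(D,x)$, the response is sub-Gaussian about its mean with variance proxy $B^2+\sigma^2$, by Hoeffding's lemma. The variational formula for relative entropy then shows that a law at relative entropy $d$ from this conditional law shifts the mean by at most $\sqrt{2(B^2+\sigma^2)d}$. Hence
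$$\Delta\le2(B^2+\sigma^2)\,I,\qquad I=H(m\mid D,x)-H(m\mid Z),$$
where $H$ is conditional Shannon entropy.

*Bounding the information.* Let $\ell(Z,m)=-\log\Pr(m\mid Z)$, and let $\tilde g$ be any procedure applied to the first $k$ observations. For $k<i\le n+1$, obtain $Z^i$ from $Z$ by replacing $y_i$ with a draw from $p_{\tilde g(x_i)}$. That draw is independent of $m$ given the rest of $Z^i$. Gibbs' inequality and exchangeability give
$$\mathbb E\,\ell(Z^i,m)\ge H(m\mid Z^i)=H(m\mid D,x).$$
The left side equals $\mathbb E[\ell(Z,m)L_i]$, where $L_i=p_{\tilde g(x_i)}(y_i)/p_{g(x_i)}(y_i)$. Let $\bar L$ be the average of these $n+1-k\ge n/2$ ratios. Then
$$I\le\mathbb E\big[\ell(Z,m)(\bar L-1)\big]\le(\mathbb E\ell^2)^{1/2}\Big(\frac{2\kappa}n\sup_gR(\tilde g,g)\Big)^{1/2}.$$
Here we used that, given $(g,m)$ and the first $k$ observations, the $L_i-1$ are independent and centered with variance at most $\kappa\|\tilde g-g\|^2$.

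Finally, the indices with posterior probability below $e^{-s}/M$ have total posterior probability at most $e^{-s}$. So $\Pr(\ell>\log M+s)\le e^{-s}$, and $(\mathbb E\ell^2)^{1/2}\le\log M+\sqrt2$. Take the infimum over $\tilde g$. ∎

### A.4 Lemma: a hard prior of small diameter

For a finitely supported nonnegative measure $\nu$ on $\mathcal G$, not necessarily of mass one, let
$$b(\nu)=\inf_{\hat g}\sum_g\nu_gR(\hat g,g)$$
be its Bayes risk at sample size $n$. The next lemma is the classical local entropy argument (Le Cam, 1973; Birgé, 1983; see Neykov, 2023, for convex sets). We include a proof for completeness.

**Lemma 3.** *Suppose Assumption 2 holds and $\mathcal G$ is convex. There is $c_0\in(0,1]$ such that, whenever $1/n\le\delta^2\le c_0r_k$, some finitely supported prior $\pi$ on $\mathcal G$ has support of diameter at most $\delta$ and $b(\pi)\ge\delta^2/128$.*

**Proof.** Let $N(\varepsilon)$ be the supremum of the sizes of subsets of $\mathcal G$ that lie in a closed $\varepsilon$-ball centered in $\mathcal G$ and have pairwise distances greater than $\varepsilon/2$. Shrinking toward the center shows that $N$ is nonincreasing. Put $c_1=\eta/32$. We first show that
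$$k\varepsilon^2\ge1\ \text{ and }\ \log N(\varepsilon)\le c_1k\varepsilon^2\quad\Longrightarrow\quad r_k\le C_1\varepsilon^2 .\tag{A.3}$$

Let $\mathcal N$ be a maximal subset of $\mathcal G$ with pairwise distances greater than $\varepsilon$. By repeated halving, the part of $\mathcal G$ within $2^{j+1}\varepsilon$ of any $g\in\mathcal G$ is covered by $N(\varepsilon)^{j+2}$ balls of radius $\varepsilon/2$. It thus contains at most that many points of $\mathcal N$. In particular $\mathcal N$ is finite.

Let $g$ be the truth, and choose $f_0\in\mathcal N$ within $\varepsilon$ of it. For $f\in\mathcal N$ put $u=f-g$, $v=f_0-g$ and $s=\eta/4$. Sub-Gaussianity and the bound $e^z\le1+z+z^2$ for $|z|\le1$ give
$$\mathbb E\big[e^{-s\{(y-f)^2-(y-f_0)^2\}}\mid x\big]\le e^{-s(u^2-v^2)+4s^2\sigma^2(u^2+v^2)}\le1-\frac s2u^2+\frac{3s}2v^2 .$$
If $\|u\|\ge2\varepsilon$, the expectation is at most $1-c_1\|u\|^2$. So least squares over $\mathcal N$, with $k$ observations, selects $f$ with probability at most $e^{-c_1k\|u\|^2}$. Sum over the shells $2^j\varepsilon\le\|u\|<2^{j+1}\varepsilon$ and use $j+2\le3\cdot4^{j-1}$. The risk is at most
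$$4\varepsilon^2+\sum_{j\ge1}4^{j+1}\varepsilon^2e^{-c_14^{j-1}k\varepsilon^2}\le C_1\varepsilon^2 ,$$
which proves (A.3).

Now take $\varepsilon^2=r_k/(2C_1)$. Choose $c_0$ so small that $\delta^2\le c_0r_k$ implies both $\delta^2\le\varepsilon^2/2$ and $(\kappa+1)\delta^2\le c_1\varepsilon^2/4$. Then $k\varepsilon^2\ge n\delta^2\ge1$, so (A.3) forces $\log N(\varepsilon)>c_1n\varepsilon^2/2$.

Take a finite set witnessing this, and shrink it toward its center to radius $\delta/2$. Its diameter is at most $\delta$, and its points are more than $\delta/4$ apart. The relative entropies between the corresponding sample laws are at most $\kappa n\delta^2$, and $\kappa n\delta^2+\log2\le c_1n\varepsilon^2/4$. By Fano's inequality, under the uniform prior every procedure errs by at least $\delta/8$ with probability at least $1/2$. ∎

### A.5 Lemma: randomly thinned priors

Let $\pi$ and $\delta$ be as in Lemma 3. Sums below run over the support of $\pi$. Write $P_g$ for the law of $D$ under $g$, and put
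$$\bar P=\sum_g\pi_gP_g,\qquad L_g=\frac{dP_g}{d\bar P},\qquad d_g=\mathbb E_g\log L_g,\qquad V=(1+\kappa)n\delta^2\ge1 .$$
Note that $\sum_g\pi_gL_g=1$. For $t\in\mathbb R$, define a random measure by
$$\nu^t_g=e^{-d_g-t}N_g,\qquad N_g\sim\text{Poisson}(\pi_ge^{d_g+t})\ \text{ independently}.$$
Thus $\mathbb E\nu^t=\pi$. Let $\varphi(t)=\mathbb E\,b(\nu^t)$.

**Lemma 4.** *For $t>0$,*
$$\varphi(-t)\le\frac{8\delta^2V}{t^2},\qquad\varphi(t)\ge b(\pi)-\frac{68\,\delta^2V}{t^2}.\tag{A.4}$$
*For all $t\in\mathbb R$ and $A\ge1$,*
$$\mathcal E_n(M,A)\ge\varphi(t+\log M)-A\varphi(t).\tag{A.5}$$

**Proof.** *Step 1: fluctuations of the likelihood ratio.* Put $Y_g=\log L_g-d_g$. Let $D_{-i}$ omit observation $i$, and let $L_g(D_{-i})$ be the analogous ratio for that sample. Then
$$\log L_g(D)-\log L_g(D_{-i})=\log\frac{p_{g(x_i)}(y_i)}{\bar p(y_i)},\qquad\bar p=\sum_f\pi(f\mid D_{-i})\,p_{f(x_i)} .$$
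Use $(\log z)^2\le(z-1)^2/z$ and the convexity of $\chi^2$. Under $P_g$, given $(D_{-i},x_i)$, the second moment of this difference is at most
$$\chi^2(p_{g(x_i)}\|\bar p)\le\kappa\sum_f\pi(f\mid D_{-i})\,(f-g)^2(x_i).$$
Since $x_i$ is independent of $D_{-i}$, the expectation is at most $\kappa\delta^2$. The Efron–Stein inequality says that $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$ for any functions $F_i$ of $D_{-i}$. It gives $\mathbb E_gY_g^2\le V$, so
$$P_g(|Y_g|>s)\le V/s^2 .\tag{A.6}$$

*Step 2: sparse measures are easy.* Let $s=t/2$ and $\nu=\nu^{-t}$. Estimate $g$ by a maximizer of $\nu_fL_f$ over $f$. The loss is at most $\delta^2$. If $\nu_g>0$ and $Y_g\ge-s$, then $\nu_gL_g\ge e^{Y_g+t}\ge e^s$, so an error requires $\sum_{f\ne g}\nu_fL_f\ge e^s$. For fixed $D$, this sum is independent of $\nu_g$ and has mean at most one. Markov's inequality and (A.6) give
$$\varphi(-t)\le\delta^2\sum_g\pi_g\big(V/s^2+e^{-s}\big)\le2\delta^2V/s^2 .$$
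This is the first bound in (A.4).

*Step 3: dense measures are as hard as $\pi$.* Let $s=t/2$ and $\nu=\nu^t$. Fix a support point $g_0$ of $\pi$. Let $\hat g$ be the posterior mean under $\nu$, or $g_0$ if $\nu=0$. It attains $b(\nu)$, so
$$b(\pi)-b(\nu)\le\mathbb E_{\bar P}\sum_g(\pi_g-\nu_g)L_g\|\hat g-g\|^2 .$$
Write $f^\circ=(f-g_0)/\delta$. In $\mathbb R\oplus L_2(\mu)\oplus\mathbb R$, the vectors
$$\xi_g=\big(1,\sqrt2g^\circ,\|g^\circ\|^2\big),\qquad\psi=\big(\|\hat g^\circ\|^2,-\sqrt2\hat g^\circ,1\big)$$have norm at most 2, and $\|\hat g-g\|^2=\delta^2\langle\psi,\xi_g\rangle$. Therefore
$$b(\pi)-\varphi(t)\le2\delta^2\,\mathbb E\Big\|\sum_g(\pi_g-\nu_g)L_g\xi_g\Big\|,$$
where $D\sim\bar P$ is independent of $\nu$.

Split each summand according to whether $Y_g>s$. Since $\mathbb E|\pi_g-\nu_g|\le2\pi_g$, the part with $Y_g>s$ has expected norm at most $4V/s^2$, by (A.6). Given $D$, the remaining summands are independent and centered, and $\operatorname{Var}\nu_g=\pi_ge^{-d_g-t}$. Their sum has second moment at most
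$$4\sum_g\pi_gL_ge^{Y_g-t}\mathbf 1\{Y_g\le s\}\le4e^{-s}.$$
Hence
$$b(\pi)-\varphi(t)\le\delta^2\big(8V/s^2+4e^{-s/2}\big)\le17\delta^2V/s^2,$$
which is the second bound in (A.4).

*Step 4: the value of knowing the candidate.* Let $\nu_1,\dots,\nu_M$ be independent copies of $\nu^t$, and let $\bar\nu$ be their average. Sums of independent Poisson variables are Poisson, so $\bar\nu$ has the law of $\nu^{t+\log M}$.

For each realization, take $\hat g_m$ to be the posterior mean under $\nu_m$, or $g_0$ if $\nu_m=0$. Write $|\bar\nu|$ for the total mass. For every $\hat g$,
$$\begin{aligned}
|\bar\nu|\,\sup_g\Big\{R(\hat g,g)-A\min_mR(\hat g_m,g)\Big\}
&\ge\frac1M\sum_{m,g}\nu_{m,g}\big\{R(\hat g,g)-AR(\hat g_m,g)\big\}\\
&\ge b(\bar\nu)-\frac AM\sum_mb(\nu_m).
\end{aligned}$$
So the last expression is at most $|\bar\nu|\,\mathcal E_n(M,A)$. Taking expectations and using $\mathbb E|\bar\nu|=1$ proves (A.5). ∎

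### A.6 Proof of Theorem 2

Let $\delta_0$ be the diameter of $\mathcal G$, so that $r_k\le\delta_0^2$. If $\delta_0=0$, all quantities vanish. Otherwise convexity provides two functions in $\mathcal G$ at distance $\delta_1=\min\{\delta_0/2,(\kappa n)^{-1/2}\}$. Use them as candidates that ignore the data. The oracle risk is zero at both.

Their sample laws have relative entropy at most one, and hence total variation distance at most $2^{-1/2}$. Every procedure therefore has average risk at least $(1-2^{-1/2})\delta_1^2/4$ at these two functions. Thus, for all $A\ge1$,
$$\mathcal E_n(M,A)\ge c\min\{r_k,1/n\}.\tag{A.7}$$

*Lower bound in (2.2).* Take $\delta^2=c_0r_k$. If $\delta^2<1/n$, then (A.7) gives a bound of order $r_k$. Otherwise apply Lemmas 3 and 4, and put $t_0=200\sqrt V$. By (A.4),
$$\varphi(t)-\varphi(-t_0)\ge\delta^2/256\qquad\text{for all }t\ge t_0 .$$
Move from $-t_0$ to $t_0$ or beyond in $\lceil2t_0/\log M\rceil$ steps of length $\log M$. By (A.5), each step increases $\varphi$ by at most $\mathcal E_n(M,1)$. So $\mathcal E_n(M,1)\ge\delta^2/(256\lceil2t_0/\log M\rceil)$. In both cases,
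$$\mathcal E_n(M,1)\ge c\min\big\{r_k,\ \log M\sqrt{r_k/n}\big\}.\tag{A.8}$$
Since $r_k\ge r_n$, the lower bound follows.

*Upper bound in (2.2).* Ignoring the candidates shows that $\mathcal E_n(M,1)\le r_n$ for every $M$. Letting $M\to\infty$ in (A.8) then gives
$$r_k\le Cr_n .\tag{A.9}$$
Lemma 2 and (A.9) give the other term of the minimum.

*Proof of (2.3).* Take $\delta^2=\min\{c_0r_k,\ c_2(\log M)^2/(An)\}$. If $\delta^2<1/n$, then (A.7) gives $\mathcal E_n(M,A)\ge c\delta^2$. Otherwise use (A.5) at $t=-\frac12\log M$, together with (A.4):
$$\mathcal E_n(M,A)\ge\delta^2\Big(\frac1{128}-\frac{304AV}{(\log M)^2}\Big)\ge\delta^2\Big(\frac1{128}-304(1+\kappa)c_2\Big).$$
For small enough $c_2$, this is at least $\delta^2/256$. ∎

### A.7 Proof of Theorem 3

(a) Assumption 3 implies $|R(\hat g_\lambda)-R(\hat g_{\lambda'})|\le4Bn^\gamma\|\lambda-\lambda'\|_2$. Take a product grid with spacing at most $n^{-\gamma-2}$ and at most $(n^{\gamma+2}+2)^J$ points. Since $J\le n$, its best risk is within $4B/n$ of the infimum over $\Lambda$. Also $h\le CJ\log n$. Apply Theorem 1.

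(b) The upper bound $r_n$ follows by ignoring the candidates. Suppose $J\log n\le\sqrt{nr_n}$, so that $1/n\le C\sqrt{r_n/n}$. Let $\tilde g$ use the first $k=\lceil n/2\rceil$ observations and have worst-case risk at most $2r_k$. For $q(\cdot|x)=p_{\tilde g(x)}$, (A.9) gives $\chi_q^2\le Cr_n$. Since $n-k\ge n/3$, part (a) gives the upper bound.

For the lower bounds, put $N=\lfloor n^\gamma/(2B)\rfloor\ge1$. Enumerate $\{0,1/N,\dots,1\}^J$ as $\lambda_1,\dots,\lambda_M$. Then $M\ge2$ and $\log M\ge\frac\gamma2J\log n$. Given any $M$ candidates, define
$$\hat g_\lambda=\sum_{m=1}^M\big(1-2N\|\lambda-\lambda_m\|_2\big)_+\,\hat g_m .$$
The coefficients have supports with disjoint interiors. So $\hat g_\lambda$ takes values in $[-B,B]$ and satisfies Assumption 3 with $C_\Lambda=2NB\le n^\gamma$. It equals $\hat g_m$ at $\lambda=\lambda_m$. Hence $\mathcal E_n^{\rm Lip}(J,A)\ge\mathcal E_n(M,A)$, and Theorem 2 completes the proof. ∎

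## References

Axelrod, B., Garg, S., Sharan, V. and Valiant, G. (2020). Sample amplification: increasing dataset size even when learning is impossible. *ICML*.

Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2024). On the statistical complexity of sample amplification. *Ann. Statist.*

Baraud, Y., Giraud, C. and Huet, S. (2014). Estimator selection in the Gaussian setting. *Ann. Inst. H. Poincaré Probab. Statist.*

Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Ann. Statist.*

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.*

Bengio, Y. (2000). Gradient-based optimization of hyperparameters. *Neural Computation*.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*.

Chetverikov, D., Liao, Z. and Chernozhukov, V. (2021). On cross-validated Lasso in high dimensions. *Ann. Statist.*

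Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA*.

Feng, J. and Simon, N. (2020). An analysis of the cost of hyper-parameter selection via split-sample validation, with applications to penalized regression. *Statist. Sinica*. arXiv:1903.12297.

Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inform. Theory*.

Herbster, M. and Warmuth, M. K. (1998). Tracking the best expert. *Machine Learning*.

Juditsky, A., Rigollet, P. and Tsybakov, A. B. (2008). Learning by mirror averaging. *Ann. Statist.*

Le, T. Q., Nguyen, A. T. and Nguyen, V. A. (2026). Provably data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2602.02406.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.*

Lecué, G. and Mitchell, C. (2012). Oracle inequalities for cross-validation type procedures. *Electron. J. Statist.*

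Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory*.

Neykov, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inform. Theory*.

[Note] *Lemma: parametric proof, smooth penalties.* Undated working note.

Polyanskiy, Y., Poor, H. V. and Verdú, S. (2010). Channel coding rate in the finite blocklength regime. *IEEE Trans. Inform. Theory*.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*

Tsybakov, A. B. (2003). Optimal rates of aggregation. *COLT*.

van der Vaart, A. W., Dudoit, S. and van der Laan, M. J. (2006). Oracle inequalities for multi-fold cross validation. *Statistics & Decisions*.
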